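\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\p}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\gradx}{\nabla_{\mathbf x}}
\newcommand{\env}{\Phi_{1/2\ell}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\bf On Gradient Descent Against No-Regret Adversaries\\ in Nonconvex Minimax Problems}
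\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex-concave game, any no-regret algorithm can serve as the maximizing player. We determine what remains of this principle for $\min_\x\max_{\y\in\YCal}f(\x,\y)$ when $f$ is $\ell$-smooth but nonconvex in $\x$. Gradient descent with stepsize $c/t$ finds stationary points of $\Phi(\cdot)=\max_{\y\in\YCal}f(\cdot,\y)$ against \emph{every} no-regret adversary if $c<1/\ell$, and this threshold is sharp. Against adversaries with $O(\sqrt t)$ regret, reaching an $\epsilon$-stationary point from an initial gap $\Delta$ takes $\exp(\Theta(\ell\Delta/\epsilon^2))$ rounds. The lower bound holds for every algorithm of the minimizing player, even when the adversary runs multiplicative weights. We also show that the polynomial guarantee of two-timescale gradient descent ascent is lost, at every stepsize ratio, if projected ascent is replaced by multiplicative weights, as in group distributionally robust optimization, or by lazy projection. Our bounds extend to weighted regret. They show that the complexity is set by the rate at which the adversary forgets.
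\end{abstract}

\section{Introduction}
This paper studies the minimax problem
\begin{equation}\label{prob:main}
\min_{\x\in\br^m}\max_{\y\in\YCal}\ f(\x,\y),
\end{equation}
with $f$ smooth and nonconvex in $\x$. We call the minimizing player the \emph{learner} and the maximizing player the \emph{adversary}. When $f$ is convex-concave, the problem has a modular solution. Each player runs any no-regret algorithm, and the duality gap of the average play is at most the sum of the average regrets~\citep{FS99,CL06}. Boosting and many first-order methods are instances of this principle.

For nonconvex-concave problems, \citet{LJJ20} proved that two-timescale gradient descent ascent (GDA) finds an $\epsilon$-stationary point of $\Phi(\cdot)=\max_{\y\in\YCal}f(\cdot,\y)$ in $O(\epsilon^{-6})$ iterations. Their adversary runs projected gradient ascent. The intuition is that a slow learner leaves the adversary time to respond, and nothing in this intuition appears specific to projected ascent.

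The choice of adversary matters in one of their motivating applications, learning from several distributions. There $\YCal$ is the probability simplex in $\br^n$ and
\begin{equation}\label{prob:groups}
f(\x,\y)=\sum_{i}y_if_i(\x),\qquad \Phi(\x)=\max_if_i(\x),
\end{equation}
where $f_i$ is the loss on group $i$. The usual adversary is multiplicative weights (Hedge), started from the uniform distribution:
\begin{equation}\label{eq:hedge}
\x_{t+1}=\x_t-\eta_t\sum_iy_{t,i}\nabla f_i(\x_t),\qquad y_{t+1,i}\ \propto\ \exp\Big(\beta_t\sum_{s\le t}f_i(\x_s)\Big).
\end{equation}
With constant stepsizes, and up to the order of the two updates, this is the full-batch form of the group distributionally robust optimization (group DRO) algorithm of \citet{SKHL20}. They apply it to neural networks and prove convergence for convex losses. This leads to the question: \textit{Does the no-regret property of the adversary suffice for nonconvex minimax optimization, and at what cost?}

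\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Rounds needed to find an $\epsilon$-stationary point of $\Phi$. GD is gradient descent and FTRL is follow-the-regularized-leader. The last row assumes $\gamma=O(\epsilon^2)$.}\label{tab:results}
\begin{tabular}{|l|l|l|c|}\hline
& Adversary & Learner & Rounds\\ \hline\hline
\citet{JNJ20} & Max-oracle & GD & $O(\epsilon^{-4})$\\ \hline
\citet{LJJ20} & Projected ascent & GD & $O(\epsilon^{-6})$\\ \hline\hline
\textbf{Theorem~\ref{thm:noregret}} & Any with $O(\sqrt t)$ regret & GD, $\eta_t=1/(2\ell t)$ & $\exp(O(\epsilon^{-2}))$\\ \hline
\textbf{Theorem~\ref{thm:gd}} & Hedge, symmetric FTRL & GD, any $\eta_t\le 2/\ell$ & $\exp(\Omega(\epsilon^{-2}))$\\ \hline
\textbf{Theorem~\ref{thm:all}} & Hedge, sampled or noisy & Any & $\exp(\Omega(\epsilon^{-2}))$\\ \hline
\textbf{Proposition~\ref{prop:discount}} & Hedge with discount $\gamma$ & GD & $\Theta(\gamma^{-1}\epsilon^{-2})$\\ \hline
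\end{tabular}
\end{table}

\paragraph{Our results:} The no-regret property suffices, and its cost is exponential; see Table~\ref{tab:results}. Gradient descent with stepsize $c/t$ and $c<1/\ell$ succeeds against every no-regret adversary. With $c>1/\ell$, or with constant stepsizes and an arbitrarily large timescale separation, the iteration~\eqref{eq:hedge} can stay away from stationarity forever on a problem with two groups and two variables. The complexity $\exp(O(\ell\Delta/\epsilon^2))$ of the convergent method is optimal among all learners, up to the constant in the exponent. Discounting the adversary's past restores a polynomial bound.

\paragraph{Main techniques:} The analysis of \citet{LJJ20} restarts a regret argument on each short block of iterations. A no-regret adversary offers no guarantee on such blocks, and its action need not be close to a best response. We therefore do not track the best response. We use the adversary's average realized payoff as the potential energy of a heavy-ball system. The regret bound is applied with the adversary's \emph{next} action as the comparator, and this makes the total energy decrease.

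For the lower bounds we build a chain of groups. While the learner waits for the adversary to notice one group, the next group falls further behind in cumulative loss. Each link of the chain then doubles the elapsed time.

\paragraph{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $\partial\Phi$ for the subdifferential and $\Phi^\star=\inf\Phi$.

\section{Related Work}
\paragraph{Convex-concave setting.} The reduction from equilibrium computation to regret is classical~\citep{FS99,CL06}. \citet{WA18} use weighted regret to derive momentum methods from a game, and the link between averaging and momentum in our proof is known from that line of work. In bilinear games, FTRL dynamics conserve or increase an energy, so their last iterates cycle or diverge~\citep{MPP18,BP18}. Our two-group example adapts this energy.

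\paragraph{Nonconvex-concave setting.} Polynomial guarantees are known for a max-oracle~\citep{JNJ20}, projected ascent~\citep{LJJ20,LJJ25} and proximal schemes with inner loops~\citep{RLLY22,TJNO19}. When an algorithm controls both variables, the oracle complexity is of order $\epsilon^{-3}$ in the deterministic case~\citep{PZL26} and $\epsilon^{-6}$ for stochastic zero-respecting methods~\citep{WGY26}. Those results do not constrain how $\y$ is updated. \citet{CLSS17} and \citet{GLLHK18} do use no-regret adversaries with nonconvex losses, but they give the learner a global optimization oracle and return a mixture of models. We are not aware of an earlier stationarity guarantee for a gradient learner that assumes only sublinear regret of the adversary.

Our upper bound uses the Moreau envelope argument of \citet{DD19}. Its Lyapunov function resembles the one that \citet{MJ20} use for momentum in weakly convex minimization, with the realized payoff in place of the objective value.

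\paragraph{Nonconvex-nonconcave setting.} Without concavity, finding a stationary pair of $f$ takes exponentially many queries~\citep{BCCH26}. Our hard instances are linear in $\y$, and two-timescale GDA solves them in polynomial time. Their difficulty comes from the adversary's learning rule.

\paragraph{Online learning setting.} Long memory is known to slow learning in finite games. \citet{CFGKLLZ24} show this for last iterates in zero-sum games. Fictitious play and regret matching can take exponential time in potential games~\citep{PPSC23,ATZPCS25}. The closest precedent for our lower bound is \citet{BSV23}, who show that learning a Stackelberg strategy against a mean-based opponent can take exponential time in a general-sum matrix game. Delay through an accumulated deficit is the mechanism in these works too. We combine it with the chain technique of \citet{CDHS20} and with hidden directions in the style of \citet{N94}.

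Online-to-nonconvex conversions~\citep{CMO23,AC24} also derive stationarity from shifting or discounted regret. There the online algorithm chooses the increments of $\x$, and there is no maximizing player.

\section{Preliminaries}
The following assumption holds throughout. It does not require concavity in $\y$.
\begin{assumption}\label{ass:main}
The set $\YCal$ is compact and $f$ is continuous. Each $f(\cdot,\y)$ is $\ell$-smooth and $L$-Lipschitz, and $\Phi^\star>-\infty$.
\end{assumption}

\paragraph{Objectives.} Since $\Phi$ may be nonsmooth, we follow \citet{DD19} and \citet{LJJ20} and measure stationarity through the Moreau envelope.
\begin{definition}
Let $\env(\x)=\min_\z\{\Phi(\z)+\ell\|\z-\x\|^2\}$. We call $\x$ an $\epsilon$-stationary point if $\|\nabla\env(\x)\|\le\epsilon$.
\end{definition}
The function $\Phi+\frac\ell2\|\cdot\|^2$ is convex, so the following standard facts apply~\citep{DD19}.
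\begin{lemma}\label{lem:moreau}
The minimizer $\hat\x$ in the definition of $\env(\x)$ is unique. The envelope has a Lipschitz gradient, and $\nabla\env(\x)=2\ell(\x-\hat\x)\in\partial\Phi(\hat\x)$. In particular, an $\epsilon$-stationary point is within $\epsilon/2\ell$ of a point where $\Phi$ has a subgradient of norm at most $\epsilon$.
\end{lemma}

\paragraph{Protocol.} In round $t=1,2,\dots$, the learner plays $\x_t$ and the adversary plays $\y_t\in\YCal$. The adversary may randomize and may use the whole history, including $\x_t$. The learner then receives a vector $\g_t$. Conditionally on the history through $\y_t$, it satisfies
\[
\E[\g_t]=\gradx f(\x_t,\y_t),\qquad \E\|\g_t\|^2\le G^2 .
\]
\begin{definition}\label{def:regret}
Fix deterministic weights $w_t>0$, and let $W_t=\sum_{s\le t}w_s$ and $\gamma_t=w_t/W_t$. The weighted regret of the adversary is
\[
\Reg_t=\max_{\y\in\YCal}\sum_{s\le t}w_s\big(f(\x_s,\y)-f(\x_s,\y_s)\big).
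\]
We write $\rho_t=\max\{0,\E[\Reg_t]\}/W_t$.
\end{definition}
Uniform weights $w_t=1$ give ordinary regret, with $\gamma_t=1/t$. The adversary is \emph{no-regret} if $\rho_t\to0$ for these weights. In general, $\gamma_t$ is the rate at which the benchmark forgets the past.

\begin{algorithm}[t]
\caption{Gradient descent at the adversary's forgetting rate}\label{alg:gd}
\begin{algorithmic}
\STATE \textbf{Input:} $\x_1$, weights $(w_t)$, constant $c>0$, waiting time $t_0\ge1$, horizon $T>t_0$.
\FOR{$t=1,\dots,T$}
\STATE Play $\x_t$ and receive $\g_t$.
\STATE $\x_{t+1}\leftarrow\x_t-\eta_t\g_t$, where $\eta_t=0$ for $t\le t_0$ and $\eta_t=c\gamma_t$ for $t>t_0$.
\ENDFOR
\STATE \textbf{Return:} $\x_{\rm out}=\x_t$, with $t\in\{t_0+1,\dots,T\}$ drawn with probability proportional to $\gamma_t$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We first convert regret into stationarity. We then show that the conversion is tight, and finally show how to repair Hedge.

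\subsection{Arbitrary no-regret adversaries}\label{sec:upper}
In this subsection, $\Delta\ge\Phi(\x_1)-\Phi^\star$.
\begin{theorem}[Regret to stationarity]\label{thm:reduction}
Let $0<c<1/\ell$. For all weights and every adversary, Algorithm~\ref{alg:gd} satisfies
\[
\sum_{t=t_0+1}^T\gamma_t\,\E\|\nabla\env(\x_t)\|^2\le\frac{28}{c(1-c\ell)}\Big(\Delta+\rho_T+\sum_{t=t_0+1}^T\big(\gamma_t\rho_{t-1}+cG^2\gamma_t^2\big)\Big).
\]
\end{theorem}
\begin{theorem}[No-regret suffices]\label{thm:noregret}
Run Algorithm~\ref{alg:gd} with uniform weights and $0<c<1/\ell$, so that $\eta_t=c/t$ for $t>t_0$.
\begin{enumerate}
\item Against every no-regret adversary, $\E\|\nabla\env(\x_{\rm out})\|^2\to0$ as $T\to\infty$.
\item If $\rho_t=O(t^{-a})$ for some $a>0$, then $\E\|\nabla\env(\x_{\rm out})\|^2=O(1/\log T)$. Moreover, the last iterate satisfies $\E\|\nabla\env(\x_t)\|^2\to0$.
\item If $\E[\Reg_t]\le R\sqrt t$ for all $t$, take $c=1/2\ell$ and $t_0=\lceil\ell^2R^2\epsilon^{-4}+G^2\epsilon^{-2}\rceil$. Then $\E\|\nabla\env(\x_{\rm out})\|^2\le\epsilon^2$ after
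\[
T=t_0\exp\Big(O\Big(1+\frac{\ell\Delta}{\epsilon^2}\Big)\Big)\quad\text{rounds.}
\]
\end{enumerate}
\end{theorem}
The stepsize $c/t$ is much smaller than those customary in nonconvex optimization. The next theorem shows that even the bound on $c$ cannot be relaxed.
\begin{theorem}[Sharp threshold]\label{thm:threshold}
For every $0<\alpha<\ell$ there are two $\ell$-smooth Lipschitz losses on $\br^2$, a point $\x_1$ and a constant $\delta>0$ with the following properties. The only stationary point of $\Phi$ is its global minimizer. Suppose that $\eta_t,\beta_t\ge0$ and that, for all large $t$,
\[
0<\eta_t\le\delta,\qquad 0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\alpha,\qquad \frac{\beta_t}{\eta_t}\ge\frac{\beta_{t-1}}{\eta_{t-1}}\ge\frac1\delta .
\]
Then the iteration~\eqref{eq:hedge} satisfies $\liminf_{t\to\infty}\|\nabla\env(\x_t)\|\ge\delta$.
\end{theorem}
\begin{remark}
Theorem~\ref{thm:threshold} covers $\eta_t=c/t$ with $c>1/\ell$ and $\beta_t=t^{-1/2}$. In that case the losses along the trajectory are $O(\log t)$, so Hedge has regret $O(\sqrt t\log^2t)$ and meets the regret hypothesis in part 2 of Theorem~\ref{thm:noregret}. The theorem also covers all constant stepsizes with $\eta$ small and $\beta/\eta$ large. This is the regime in which the error of two-timescale GDA tends to zero, whereas here the error stays above a fixed $\delta$.
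\end{remark}

\subsection{Adversaries that do not forget}\label{sec:lower}
We now consider problem~\eqref{prob:groups}, with weights satisfying $w_t\le W_{t-1}$ for $t\ge2$. The main case is that of uniform weights, for which $W_T/w_1=T$.
\begin{definition}\label{def:persistent}
An adversary is $w$-\emph{persistent} if, in each round $t$, there are coefficients $\lambda_{t,1},\dots,\lambda_{t,t}\ge0$ with sum $\Lambda_t$, and scores $S_{t,i}=\sum_{s\le t}\lambda_{t,s}f_i(\x_s)$, such that
\begin{enumerate}
\item $\sum_{s\le\tau}\lambda_{t,s}\ge(W_\tau/W_t)\Lambda_t$ for every $\tau\le t$;
\item $S_{t,i}\le S_{t,j}$ implies $y_{t,i}\le y_{t,j}$.
\end{enumerate}
The coefficients may depend on the history. The adversary is \emph{exponential} if they are fixed in advance and $y_{t,i}\propto\exp(S_{t,i})$.
\end{definition}
For uniform weights, the first condition says that early rounds receive at least their proportional share. The definition then includes the following adversaries.
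\begin{itemize}
\item Hedge as in~\eqref{eq:hedge} with any $\beta_t\ge0$, in simultaneous, alternating or optimistic form.
\item Exponentiated gradient ascent with nonincreasing stepsizes.
\item FTRL with any permutation-invariant strictly convex regularizer. This includes Euclidean ascent with lazy projection.
\item Fictitious play and regret matching, with uniform tie-breaking.
\end{itemize}

Call an instance $(\ell,\Delta)$-\emph{regular} if every $f_i$ is $\ell$-smooth and $\sqrt{\ell\Delta}$-Lipschitz, $|f_i-f_j|\le\Delta$ everywhere, and $\Phi(\mathbf 0)-\Phi^\star\le\Delta$. Let $c_0>0$ be the absolute constant fixed in Appendix~\ref{app:lower}, and assume that
\[
K:=\lfloor c_0\ell\Delta/\epsilon^2\rfloor\ge2 .
\]
\begin{theorem}[No stepsizes help]\label{thm:gd}
There is an $(\ell,\Delta)$-regular instance with $K$ variables and $O(K)$ groups on which the following holds. Run exact gradient descent from $\x_1=\mathbf 0$ against any $w$-persistent adversary, with any stepsizes $\eta_t\in[0,2/\ell]$, possibly chosen adaptively. If $W_T\le2^{K-1}w_1$, then none of $\x_1,\dots,\x_T$ is $\epsilon$-stationary.
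\end{theorem}
One might hope that momentum, adaptivity or a new method would do better. We rule this out under either of two kinds of feedback.
\begin{itemize}
\item[(S)] In each round, $M$ indices are drawn independently from $\y_t$. The learner sees each drawn index $i$ together with the exact $f_i(\x_t)$ and $\nabla f_i(\x_t)$.
\item[(N)] The learner sees $\gradx f(\x_t,\y_t)$ plus independent noise with law $\mathcal N(0,\sigma^2I/m)$, where $\sigma>0$. In this case we set $M=\lceil\sqrt{m\ell\Delta}/\sigma\rceil$.
\end{itemize}
\begin{theorem}[No learner helps]\label{thm:all}
Let $\beta>0$, $W_T\le2^{K-1}w_1$ and $m=K\lceil5\log(4KT)\rceil$. There is $n^\star=\mathrm{poly}(K,M,\ell/(\beta\epsilon^2))$ such that, for every $n\ge n^\star$, some distribution over $(\ell,\Delta)$-regular instances with $m$ variables and $n$ groups has the following property.

Let the adversary be $w$-persistent and exponential, with $\Lambda_t$ nondecreasing and $\Lambda_t\ge\beta\sqrt{t-1}$. For every randomized learner with feedback \textup{(S)} or \textup{(N)}, with probability at least $1/2$ none of $\x_1,\dots,\x_T$ is $\epsilon$-stationary.
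\end{theorem}
\begin{remark}\label{rem:tight}
Take Hedge with the standard rate $\beta_t=\Delta^{-1}\sqrt{(\log n)/t}$, and let it play one sampled group per round. Its expected regret is $O(\Delta\sqrt{t\log n})$~\citep[Theorem~2.3]{CL06}, and the learner sees the exact gradient of the group played. Theorem~\ref{thm:all} applies with $M=1$, $\beta=1/\Delta$, $m=O(K^2)$ and $n=\mathrm{poly}(K)$. A separate output point can be counted as one more round. On the same instances, the factor $t_0$ in Theorem~\ref{thm:noregret} is $\mathrm{poly}(K)$. The optimal number of rounds is therefore
\[
\exp\big(\Theta(\ell\Delta/\epsilon^2)\big),
\]
both against Hedge and against the class of all adversaries with its regret bound.
\end{remark}

\subsection{Adversaries that forget}\label{sec:discount}
The exponential cost disappears after a small change to the adversary. For $\gamma\in(0,1/2]$ and $\mu>0$, \emph{discounted Hedge} plays
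\begin{equation}\label{eq:discount}
y_{1,i}\propto\exp\big(f_i(\x_1)/\mu\big),\qquad y_{t,i}\propto y_{t-1,i}^{\,1-\gamma}\exp\big(\gamma f_i(\x_t)/\mu\big).
\end{equation}
\begin{proposition}\label{prop:discount}
Let $\gamma\le\epsilon^2/(200G^2)$, $\mu\le\epsilon^2/(400\ell\log n)$ and $\Delta\ge\Phi(\x_1)-\Phi^\star$. Against~\eqref{eq:discount}, Algorithm~\ref{alg:gd} with $t_0=1$ and constant stepsize $\gamma/2\ell$ achieves $\E\|\nabla\env(\x_{\rm out})\|^2\le\epsilon^2$ in
\[
O\Big(\frac1\gamma\Big(1+\frac{\ell\Delta}{\epsilon^2}\Big)\Big)
\]
rounds. Conversely, on the instance of Theorem~\ref{thm:gd}, exact gradient descent from $\mathbf 0$ with any stepsizes in $[0,2/\ell]$ needs $\Omega(\ell\Delta/(\gamma\epsilon^2))$ rounds.
\end{proposition}
The largest admissible $\gamma$ gives $O(\epsilon^{-4})$ rounds, independently of $n$.

\subsection{Discussions}
When $\gamma_t\le1/2$ for $t\ge2$, the sum $\sum_{t=2}^T\gamma_t$ is within a constant factor of $\log(W_T/w_1)$. Theorems~\ref{thm:reduction} and~\ref{thm:gd} therefore identify the same leading term,
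\[
\epsilon^2\asymp\frac{\ell\Delta}{\log(W_T/w_1)},
\]
for every such weight sequence. Progress is measured by the number of times that the adversary's memory has turned over.

This also explains why projected ascent works. For concave payoffs on a convex set of diameter $D$, its usual regret proof gives
\[
\Reg_t\le\frac{w_tD^2}{2\eta_\y}+\frac{\eta_\y}2\sum_{s\le t}w_s\|\nabla_\y f(\x_s,\y_s)\|^2
\]
for all nondecreasing weights, including exponentially growing ones. Projecting at every step discards the accumulated deficit of a group. Lazy projection retains this deficit, and by Theorem~\ref{thm:gd} that single change makes GDA exponentially slower.

The lower bounds have a specific scope. They concern methods in which the learner reaches the losses through the adversary's play, and in which the adversary uses exact loss values. Theorem~\ref{thm:all} uses sampling or noise because an arbitrary learner with infinite precision could read a hidden gradient from an exponentially small weight. Theorem~\ref{thm:gd} needs neither.

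\section{Overview of Proofs}
\subsection{Upper bound}
Consider continuous time $\tau=\log t$, exact gradients and zero regret. Let $\bar\x$ and $V$ be the mean and variance of the past iterates. Let $A$ be the average realized payoff, and put $\p=\x-\bar\x$. Then
\[
\dot A=f(\x,\y)-A,\qquad \dot V=\|\p\|^2-V,\qquad \dot\p=-\p-c\gradx f(\x,\y).
\]
The current action $\y$ is a legitimate comparator for the past. Hence $A$ is at least the average of $f(\x_s,\y)$ over past rounds $s$. Expanding these values around $\x$ gives
\[
\dot A\le\langle\gradx f(\x,\y),\p\rangle+\tfrac\ell2(\|\p\|^2+V).
\]
The unknown gradient now cancels:
\[
\frac{d}{d\tau}\Big(A+\frac\ell2V+\frac{\|\p\|^2}{2c}\Big)\le-\Big(\frac1c-\ell\Big)\|\p\|^2 .
\]
The energy is at least $\Phi(\bar\x)$, so $\p$ is square integrable when $c<1/\ell$. A Moreau envelope step turns this into stationarity. When $c>1/\ell$, negative curvature can overcome the friction and sustain an oscillation around a kink of $\Phi$. This gives Theorem~\ref{thm:threshold}.

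\subsection{Lower bounds}
A stationary point of the hard instance must be close to the last of $K$ hidden vectors, which we call keys. Only groups with index at least $j$ point toward key $j$. Group $j$ has a much smaller loss than group $j-1$ unless the learner is near key $j-1$, and even there its loss is larger by only a bounded amount.

Suppose that key $j-1$ is first found in round $\tau$. Group $j$ has then built up a deficit proportional to $\tau$, and it stays behind until round $2\tau$ whatever the learner plays. The search thus takes about $2^K$ rounds. Each key uses only $O(\epsilon^2/\ell)$ of the initial gap, so $K$ can be of order $\ell\Delta/\epsilon^2$.

\section{Conclusion}
Gradient descent solves nonconvex minimax problems to stationarity against any no-regret adversary, provided that its stepsize is $c/t$ with $c<1/\ell$. The resulting exponential complexity is optimal, and it is already forced by multiplicative weights. The efficiency of two-timescale GDA thus depends on the forgetfulness of projected ascent as well as on the stepsize ratio. We leave open the boundary case $c=1/\ell$ and the optimal complexity for a fixed number of groups.

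\appendix
\section{Proof of Theorems~\ref{thm:reduction} and~\ref{thm:noregret}}
Auxiliary notation is local to each appendix. Here we write $r_t=\Reg_t/W_t$ and $\theta=1-c\ell\in(0,1)$, and define
\begin{gather*}
\bar\x_t=\frac1{W_t}\sum_{s\le t}w_s\x_s,\qquad V_t=\frac1{W_t}\sum_{s\le t}w_s\|\x_s-\bar\x_t\|^2,\qquad A_t=\frac1{W_t}\sum_{s\le t}w_sf(\x_s,\y_s),\\
B_t=A_t+\tfrac\ell2V_t,\qquad \p_t=\x_t-\bar\x_{t-1}.
\end{gather*}
All expectations below are finite, because the iterates are square integrable and $f$ is Lipschitz in $\x$.

\subsection{Proof of Technical Lemmas}
\begin{lemma}\label{lem:averages}
For every $t\ge2$, the following inequalities hold along every trajectory:
\begin{align}
\Phi(\bar\x_{t-1})&\le B_{t-1}+r_{t-1},\label{eq:a}\\
f(\x_t,\y_t)&\le B_{t-1}+r_{t-1}+\langle\gradx f(\x_t,\y_t),\p_t\rangle+\tfrac\ell2\|\p_t\|^2,\label{eq:b}\\
B_t-B_{t-1}&\le\gamma_t\big(f(\x_t,\y_t)-B_{t-1}+\tfrac\ell2\|\p_t\|^2\big).\label{eq:c}
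\end{align}
\end{lemma}
\begin{proof}
For any $\z$ and $\y$, smoothness gives
\[
f(\x_s,\y)\ge f(\z,\y)+\langle\gradx f(\z,\y),\x_s-\z\rangle-\tfrac\ell2\|\x_s-\z\|^2 .
\]
Average over $s\le t-1$ with weights $w_s$. By the definition of regret, the average of the left side is at most $A_{t-1}+r_{t-1}$. The average of $\|\x_s-\z\|^2$ is $V_{t-1}+\|\z-\bar\x_{t-1}\|^2$. Hence
\[
f(\z,\y)\le B_{t-1}+r_{t-1}+\langle\gradx f(\z,\y),\z-\bar\x_{t-1}\rangle+\tfrac\ell2\|\z-\bar\x_{t-1}\|^2 .
\]
Taking $\z=\bar\x_{t-1}$ and maximizing over $\y$ gives~\eqref{eq:a}. Taking $(\z,\y)=(\x_t,\y_t)$ gives~\eqref{eq:b}. Finally,~\eqref{eq:c} follows from the identities
\[
A_t=(1-\gamma_t)A_{t-1}+\gamma_tf(\x_t,\y_t),\qquad V_t=(1-\gamma_t)\big(V_{t-1}+\gamma_t\|\p_t\|^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:energy}
Let $E_t=B_{t-1}+\|\p_t\|^2/2c$. For $t>t_0$,
\[
\E[E_{t+1}-E_t]\le\gamma_t\rho_{t-1}-\frac{\theta\gamma_t}{c}\E\|\p_t\|^2+2cG^2\gamma_t^2 .
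\]
\end{lemma}
\begin{proof}
Since $\bar\x_t=\bar\x_{t-1}+\gamma_t\p_t$, we have $\p_{t+1}=(1-\gamma_t)\p_t-\gamma_tc\g_t$. Also $\p_{t_0+1}=\mathbf 0$. Convexity of the squared norm and induction give $\E\|\p_t\|^2\le c^2G^2$, and so $\E\|\p_t+c\g_t\|^2\le4c^2G^2$. Expanding the square gives
\[
\frac{\|\p_{t+1}\|^2-\|\p_t\|^2}{2c}=-\frac{\gamma_t}c\|\p_t\|^2-\gamma_t\langle\g_t,\p_t\rangle+\frac{\gamma_t^2}{2c}\|\p_t+c\g_t\|^2 .
\]
Combining~\eqref{eq:b} and~\eqref{eq:c} gives
\[
B_t-B_{t-1}\le\gamma_t\big(r_{t-1}+\langle\gradx f(\x_t,\y_t),\p_t\rangle+\ell\|\p_t\|^2\big).
\]
Add the two displays and take expectations. The inner products cancel, and $1/c-\ell=\theta/c$.
\end{proof}

\begin{lemma}\label{lem:envelope}
Let $U_t=\env(\x_t)+2c\ell B_{t-1}$. For $t>t_0$,
\[
\E[U_{t+1}-U_t]\le-\frac{c\gamma_t}4\E\|\nabla\env(\x_t)\|^2+2c\ell\gamma_t\rho_{t-1}+3c\ell^2\gamma_t\E\|\p_t\|^2+\ell c^2G^2\gamma_t^2 .
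\]
\end{lemma}
\begin{proof}
Let $\hat\x_t$ be the minimizer defining $\env(\x_t)$. Using it as a candidate for $\env(\x_{t+1})$ gives
\begin{equation}\label{eq:env-step}
\env(\x_{t+1})\le\env(\x_t)+2c\ell\gamma_t\langle\g_t,\hat\x_t-\x_t\rangle+\ell c^2\gamma_t^2\|\g_t\|^2 .
\end{equation}
By smoothness and Lemma~\ref{lem:moreau},
\begin{align*}
\langle\gradx f(\x_t,\y_t),\hat\x_t-\x_t\rangle&\le\Phi(\hat\x_t)-f(\x_t,\y_t)+\tfrac\ell2\|\hat\x_t-\x_t\|^2\\
&=\env(\x_t)-f(\x_t,\y_t)-\tfrac1{8\ell}\|\nabla\env(\x_t)\|^2 .
\end{align*}
Next, $\env(\x_t)\le\Phi(\bar\x_{t-1})+\ell\|\p_t\|^2$. Applying~\eqref{eq:a} and then~\eqref{eq:c}, we obtain
\[
\gamma_t\big(\env(\x_t)-f(\x_t,\y_t)\big)\le B_{t-1}-B_t+\gamma_t\big(r_{t-1}+\tfrac{3\ell}2\|\p_t\|^2\big).
\]
Take expectations in~\eqref{eq:env-step} and substitute the last two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
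Let $\kappa=2c\ell+3/\theta\le5/\theta$ and
\[
\mathcal L_t=U_t+\frac3\theta E_t-(1+\kappa)\Phi^\star=\big(\env(\x_t)-\Phi^\star\big)+\kappa\big(B_{t-1}-\Phi^\star\big)+\frac{3\|\p_t\|^2}{2c\theta}.
\]
We have $3c\ell^2\le3/c$ and $\ell c^2+6c/\theta\le7c/\theta$. Lemmas~\ref{lem:energy} and~\ref{lem:envelope} therefore give
\[
\frac{c\gamma_t}4\E\|\nabla\env(\x_t)\|^2\le\E[\mathcal L_t-\mathcal L_{t+1}]+\kappa\gamma_t\rho_{t-1}+\frac{7c}\theta G^2\gamma_t^2 .
\]
The iterates $\x_1,\dots,\x_{t_0+1}$ coincide. Thus $V_{t_0}=0$, $\p_{t_0+1}=\mathbf 0$ and $B_{t_0}\le\Phi(\x_1)$, which yields $\mathcal L_{t_0+1}\le(1+\kappa)\Delta\le6\Delta/\theta$. By~\eqref{eq:a}, $\E[\mathcal L_{T+1}]\ge-\kappa\rho_T$. Summing over $t=t_0+1,\dots,T$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:noregret}}
We have $\sum_{t=t_0+1}^T\gamma_t\ge\log\frac{T+1}{t_0+1}$ and $\sum_{t>t_0}\gamma_t^2\le1/t_0$. If $\rho_t\to0$, the right side in Theorem~\ref{thm:reduction} is $o(\log T)$. This proves part 1.

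If $\rho_t=O(t^{-a})$, that right side is bounded in $T$, which gives the rate in part 2. Put $e_t=(\E\|\nabla\env(\x_t)\|^2)^{1/2}$, so that $\sum_te_t^2/t<\infty$. Since $\nabla\env$ is Lipschitz, $|e_{t+1}-e_t|\le C/t$ for some $C>0$. If $e_t\ge\delta$, then $e_s\ge\delta/2$ for $t\le s\le(1+\delta/2C)t$. These terms contribute at least $(\delta^2/4)\log(1+\delta/2C)$ to the tail of the series. Hence $e_t\ge\delta$ for only finitely many $t$, and $e_t\to0$.

For part 3, we have $\rho_T\le R/\sqrt{t_0}$ and $\sum_{t>t_0}\rho_{t-1}/t\le R\sum_{s\ge t_0}s^{-3/2}\le3R/\sqrt{t_0}$. With the stated $c$ and $t_0$, Theorem~\ref{thm:reduction} gives
\[
\E\|\nabla\env(\x_{\rm out})\|^2\le\frac{112(\ell\Delta+5\epsilon^2)}{\log\big((T+1)/(t_0+1)\big)},
\]
and the claim follows.\qed

\section{Proof of Theorem~\ref{thm:threshold}}
\subsection{Choice of Parameters}
By scaling the losses by a constant strictly between $\alpha$ and $\ell$, we may assume that $\alpha<1<\ell$. Let $\theta=(1-\alpha)/2$ and $r=\theta^2/24\le1/96$. Put $q(\xi)=1-e^{-\xi^2}$ and $\psi(s)=\sqrt{1+s^2}$. For $\x=(\xi,\zeta)$, define
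\[
f_\pm(\xi,\zeta)=\pm\xi-\tfrac12q(\xi)+\omega\,\psi(\zeta-q(\xi)).
\]
These losses are Lipschitz and $(1+O(\omega))$-smooth. Fix $\omega\in(0,\theta/8]$ small enough that they are $\ell$-smooth. We have
\[
\partial_\xi f_\pm=\pm1-k\xi,\qquad k=e^{-\xi^2}\big(1+2\omega\psi'(\zeta-q(\xi))\big).
\]
Here $0<k\le2$ and $|k\xi|\le3/4$ everywhere, and $k\ge1-\theta/2$ when $|\xi|\le r$.

If $\xi\ne0$, then $|\partial_\xi\Phi|\ge1/4$. If $\xi=0$, every subgradient of $\Phi$ has second coordinate $\omega\psi'(\zeta)$. So the origin is the only stationary point, and it is the global minimizer because $\Phi$ is coercive. By Lemma~\ref{lem:moreau}, it suffices to bound $\liminf_t\zeta_t$ from below by a positive constant depending only on $\alpha$ and $\ell$. We prove such a bound uniformly for $\delta\le r/16$, and then decrease $\delta$ if necessary.

Take $\x_1=(1,0)$. Let $z_t=\sum_{s<t}\xi_s$ and $v_t=y_{t,+}-y_{t,-}=\tanh(\beta_{t-1}z_t)$, with $\beta_0=0$. Then
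\[
\xi_{t+1}=\xi_t+\eta_t(k_t\xi_t-v_t),\qquad z_{t+1}=z_t+\xi_t .
\]
The pair $(\xi_t,z_t)$ never vanishes. Indeed, if it vanishes at $t+1$, then $z_t=-\xi_t$ and $(1+\eta_tk_t)\xi_t+\eta_t\tanh(\beta_{t-1}\xi_t)=0$, so it already vanishes at $t$.

From now on, $t$ is large enough for the stepsize conditions to hold. Set
\[
u_t=\eta_{t-1}z_t,\qquad b_t=\frac{\beta_{t-1}}{\eta_{t-1}}\ge\frac1r,\qquad \alpha_t=\frac1{\eta_t}-\frac1{\eta_{t-1}}\in[0,\alpha].
\]
Then $v_t=\tanh(b_tu_t)$ and $u_{t+1}=u_t+\eta_t(\xi_t-\alpha_tu_t)$. The \emph{duration} of a set of rounds is the sum of their stepsizes. Since $\alpha_t\le\alpha$, the total duration is infinite.

\subsection{Proof of Technical Lemmas}
\begin{lemma}\label{lem:repel}
The point $(\xi_t,u_t)$ cannot stay in the box $Q=[-r,r]^2$ forever. Once it has been outside $Q$, each later visit to $Q$ has duration at most a constant depending only on $\alpha$.
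\end{lemma}
\begin{proof}
Let $\phi_b(u)=b^{-1}\log\cosh(bu)$. This function is convex in $u$ and nondecreasing in $b$. With $v=\phi_b'(u)$, it satisfies $uv/2\le\phi_b(u)\le uv$. Put $\kappa=1-\theta$ and
\[
E_t=\tfrac12\xi_t^2+\phi_{b_t}(u_t)-\kappa\xi_tu_t .
\]
Suppose that $(\xi_t,u_t)\in Q$, and drop the index $t$. Then $|v|\ge\tanh(|u|/r)\ge|u|/2r$, so $u^2\le2r\,uv$. Together with $|\xi u|\le\xi^2/4+u^2$, this gives
\begin{equation}\label{eq:equiv}
\tfrac14(\xi^2+uv)\le E_t\le2(\xi^2+uv).
\end{equation}
Let $d_\xi$ and $d_u$ be the increments of $\xi$ and $u$. Since $b_{t+1}\ge b_t$,
\[
E_{t+1}-E_t\ge(\xi-\kappa u)d_\xi+(v-\kappa\xi)d_u+\tfrac12d_\xi^2-\kappa d_\xi d_u .
\]
The last two terms sum to at least $-d_u^2/2\ge-\eta^2(\xi^2+u^2)$. Therefore
\begin{align*}
\frac{E_{t+1}-E_t}\eta&\ge(k-\kappa)\xi^2+(\kappa-\alpha_t)uv-\kappa(k-\alpha_t)\xi u-\eta(\xi^2+u^2)\\
&\ge\frac\theta2\xi^2+\theta uv-\Big(\frac\theta8\xi^2+\frac8\theta u^2\Big)-\frac\theta8(\xi^2+u^2)\ \ge\ \frac\theta4(\xi^2+uv).
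\end{align*}
The last step uses $9u^2/\theta\le18r\,uv/\theta=3\theta uv/4$. By~\eqref{eq:equiv}, $E_{t+1}\ge(1+\theta\eta_t/8)E_t$.

On $Q$ we have $0<E_t\le4r$, so the point must leave $Q$. One step changes the point by at most $\eta_t(1+2\|(\xi_t,u_t)\|_\infty)$ in the maximum norm. Hence it can only re-enter $Q$ with maximum norm at least $r/2$, and there $E_t\ge r^2/16$. The growth inequality then bounds the duration of the visit.
\end{proof}

\begin{lemma}\label{lem:swing}
If $(\xi_t,u_t)\notin Q$, then $|\xi_s|>r/2$ for some $s\ge t$ with $\sum_{t\le i<s}\eta_i\le1/2$.
\end{lemma}
\begin{proof}
Suppose not. Then $|u_t|>r$, and by symmetry we may take $u_t>r$. For all rounds $s$ in question,
\[
u_s\ge r\prod_{t\le i<s}(1-\eta_i)-\frac r2\sum_{t\le i<s}\eta_i\ge\frac r4 .
\]
Thus $v_s\ge1/8$, and $\xi_{s+1}-\xi_s\le\eta_s(r-1/8)\le-\eta_s/10$. By the last such round, a duration of at least $1/4$ has elapsed. So $\xi$ has decreased by at least $1/40>r$, a contradiction.
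\end{proof}

\subsection{Completion of the Proof}
By Lemmas~\ref{lem:repel} and~\ref{lem:swing}, there is a constant $C$ such that every sufficiently late interval of duration at least $C$ contains a round with $|\xi_t|>r/2$. Since $|\xi_{t+1}-\xi_t|\le2\eta_t$, that round begins an interval of duration at least $r/8$ on which $q(\xi_t)\ge q(r/4)$.

The second coordinate satisfies
\[
\zeta_{t+1}=(1-h_t)\zeta_t+h_tq(\xi_t),\qquad h_t=\frac{\omega\eta_t}{\psi(\zeta_t-q(\xi_t))}\in(0,\tfrac12).
\]
Thus $\zeta_t$ is bounded, $\sum_th_t=\infty$, and the distance from $\zeta_t$ to $[0,1]$ tends to zero. In particular, eventually $\omega\eta_t/2\le h_t\le\omega\eta_t$. Unroll the recursion over a preceding interval of duration between $C+1$ and $C+2$. Since $q\ge0$, we obtain
\[
\liminf_{t\to\infty}\zeta_t\ge e^{-2\omega(C+2)}\,\frac{\omega r}{16}\,q(r/4)>0 .
\]
This bound depends only on $\alpha$ and $\ell$, as required.\qed

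\section{Proof of Theorems in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Choice of Parameters}
Let $N=800$, $H=8(N+1)$ and $\nu=1/100$. Write $\x=(\x^1,\dots,\x^K)$ with blocks $\x^j\in\br^d$, and fix unit vectors $\bv_1,\dots,\bv_K\in\br^d$, the keys. We say that $\x$ \emph{holds key $j$} if $\|\x^j-\bv_j\|<3/4$.

Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Put $\psi(\z)=\sqrt{1+\|\z\|^2}$ and $a_0=1$. For $1\le j\le K$, define
\[
a_j=\chi(\|\x^j-\bv_j\|),\qquad b_j=\frac1{1+\|\x^j-\bv_j\|^2},\qquad h_j=-H+a_{j-1}(H+2-b_j).
\]
The groups are indexed by $i=-n_0,\dots,K$, and their losses are
\[
f_i=\sum_{j=1}^K\big(\nu\psi(\x^j)-(H+2)a_j\big)+\sum_{1\le j\le i}h_j .
\]
The groups with $i\le0$ are thus copies of one another. We have $-H\le h_j\le2$ and $\|\nabla b_j\|\le1$. If $\x$ does not hold key $j$, then $a_j$ vanishes near $\x$, and for $j<K$ we have $h_{j+1}(\x)=-H$.

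Each summand of $f_i$ involves at most two consecutive blocks, and its first two derivatives are bounded by absolute constants. Hence $f_i$ is $\ell_0$-smooth and $\ell_0\sqrt K$-Lipschitz for an absolute constant $\ell_0\ge1$. Also $|f_i-f_j|\le HK$. Finally, $\Phi(\mathbf 0)\le\nu K+2$ and $\Phi\ge f_0\ge\nu K-(H+2)K$, so $\Phi(\mathbf 0)-\Phi^\star\le(H+4)K$.

The instance used in the theorems consists of the losses $(\ell s^2/\ell_0)f_i(\x/s)$ with $s=500\ell_0\epsilon/\ell$. This rescaling multiplies gradients by $500\epsilon$ and values by $500^2\ell_0\epsilon^2/\ell$. For a small enough absolute constant $c_0$, the rescaled instance is $(\ell,\Delta)$-regular. We work in the original scale from now on. There the accuracy is $1/500$, the envelope is $\Phi_{1/2\ell_0}$, and the stepsizes lie in $[0,2]$. The growth condition in Theorem~\ref{thm:all} holds with $\beta'=\beta\epsilon^2/\ell$ in place of $\beta$.

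\subsection{Proof of Technical Lemmas}
\begin{lemma}\label{lem:last-key}
Every $(1/500)$-stationary point holds key $K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moreau}, it suffices to show that all subgradients of $\Phi$ have norm at least $1/400$ wherever $\|\x^K-\bv_K\|\ge1/2$. At such a point, $a_K=0$. Let $j\ge1$ be the first index with $a_j\le H/(H+1)$. For $1\le i\le j$ we have $h_i\ge-H+a_{i-1}(H+1)>0$. So every group attaining the maximum has index at least $j$.

Put $\z=\x^j$ and $r=\|\z-\bv_j\|$. Then $r>1/4$, since $a_j<1$. Let $\mathbf e$ be the unit vector $(\bv_j-\z)/r$ in block $j$. Along $\mathbf e$ the function $a_j$ does not decrease. Its coefficient in $f_i$ is $-(H+2)$ for $i=j$ and $-b_{j+1}$ for $i>j$. Since $a_{j-1}\ge1/2$, every $i\ge j$ satisfies
\[
\langle\nabla f_i(\x),\mathbf e\rangle\le\nu\langle\nabla\psi(\z),\mathbf e\rangle-\frac r{(1+r^2)^2}.
\]
For $1/4<r\le3$, the right side is at most $0.01-0.03$. For $r>3$ we have $\|\z\|\ge2$, and
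\[
\langle\nabla\psi(\z),\mathbf e\rangle\le-\frac{\|\z\|-1}{\|\z\|+1}\cdot\frac{\|\z\|}{\sqrt{1+\|\z\|^2}}\le-\frac14 .
\]
In both cases $\langle\nabla f_i(\x),\mathbf e\rangle\le-1/400$. The claim follows because $\partial\Phi(\x)$ is the convex hull of the gradients of the maximizing groups.
\end{proof}

Given a round $t_0\ge1$, define the \emph{phase} of round $t$ by
\[
J(t)=\max\big\{0,\lceil\log_2(W_t/W_{t_0})\rceil\big\}.
\]
Thus $J(t)=0$ exactly when $t\le t_0$. The hypothesis $W_T\le2^{K-1}w_1$ gives $J(T)\le K-1$. A history $\x_1,\dots,\x_t$ is \emph{slow} if no $\x_s$ holds a key with index greater than $J(s)$. By Lemma~\ref{lem:last-key}, a slow history of length $T$ contains no $(1/500)$-stationary point.

\begin{lemma}\label{lem:scores}
Let $t_0\le t<T$ and $k=J(t+1)$. If $\x_1,\dots,\x_t$ is slow, then the scores of a $w$-persistent adversary satisfy
\[
S_{t,i}-S_{t,i-1}\le2\Lambda_t\quad\text{for all }i,\qquad S_{t,i}-S_{t,i-1}\le-2N\Lambda_t\quad\text{for }i>k .
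\]
\end{lemma}
\begin{proof}
The first bound follows from $f_i-f_{i-1}\le2$. For the second, note that $k\ge1$, and let $\tau$ be the last round $s\le t$ with $J(s)\le k-1$. If $\tau<t$, then
\[
W_\tau\ge W_{\tau+1}/2>2^{k-2}W_{t_0}\ge W_t/4 .
\]
The inequality $W_\tau\ge W_t/4$ is trivial if $\tau=t$. Definition~\ref{def:persistent} now gives $\sum_{s\le\tau}\lambda_{t,s}\ge\Lambda_t/4$.

For $i>k$ and $s\le\tau$ we have $i-1>J(s)$, so $h_i(\x_s)=-H$. In the remaining rounds, $h_i(\x_s)\le2$. Hence $S_{t,i}-S_{t,i-1}\le(2-H/4)\Lambda_t=-2N\Lambda_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}
Take $d=1$, $\bv_j=1$, $n_0=NK$ and $t_0=1$. We prove by induction on $t\le T$ that $|\x_t^i|\le1/4$ for all $i>J(t)$. This implies that the history is slow. The claim holds for $t=1$.

Suppose that it holds up to round $t<T$, and let $k=J(t+1)$. For $1\le j\le K-k$ and $N(j-1)<j'\le Nj$, Lemma~\ref{lem:scores} gives
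\[
S_{t,k+j}\le S_{t,k}-2Nj\Lambda_t\le S_{t,k-j'} .
\]
Hence $y_{t,k+j}\le y_{t,k-j'}$. Each group above $k$ is thus matched with $N$ groups of at least the same weight, and these sets of $N$ groups are disjoint. It follows that $\sum_{i>k}y_{t,i}\le1/N$.

Now let $i>k$. Since $a_i$ vanishes near $\x_t$, the update of block $i$ is
\[
\x_{t+1}^i=\Big(1-\frac{\eta_t\nu}{\psi(\x_t^i)}\Big)\x_t^i+\eta_t\Big(\sum_{j\ge i}y_{t,j}\Big)a_{i-1}(\x_t)\,\nabla b_i(\x_t^i).
\]
Using $1\le\psi(\x_t^i)\le2$ and $\eta_t\nu\le1$, we obtain
\[
|\x_{t+1}^i|\le\frac14\Big(1-\frac{\eta_t\nu}2\Big)+\frac{\eta_t}N=\frac14 .
\]
This completes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:all}}
Let $d=\lceil5\log(4KT)\rceil$, and draw the keys independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define $\Lambda^\star$ and $t^\star$ by
\[
e^{\Lambda^\star}=8MK(1+2/\beta'^2),\qquad t^\star=2+(\Lambda^\star/\beta')^2 .
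\]
Take any $n_0\ge8MKt^\star e^{2\Lambda^\star}$. Since $n=n_0+K+1$, this determines the polynomial $n^\star$. Let $t_0$ be the first round with $\Lambda_{t_0}\ge\Lambda^\star$. The growth condition gives $t_0\le t^\star$.

\paragraph{An auxiliary process.} Run the same learner, but generate the feedback of round $t<T$ from a truncated instance. With $k=J(t+1)$, delete the groups $i>k$, and delete the terms $-(H+2)a_j$ with $j>k$ from all remaining losses. Compute the scores of round $t$, the exponential weights and the feedback from these truncated losses.

The truncated losses involve only $\bv_1,\dots,\bv_k$. By induction, the iterate $\x_t$ of this process is independent of the keys with index greater than $J(t)$. For a fixed $\z$, the inequality $\|\z-\bv_j\|<3/4$ implies
\[
\langle\z,\bv_j\rangle>\tfrac12\big(\|\z\|^2+\tfrac7{16}\big)\ge\tfrac{\sqrt7}4\|\z\| .
\]
By Hoeffding's inequality, this has probability at most $e^{-7d/32}\le e^{-d/5}$. So the auxiliary history fails to be slow with probability at most $KTe^{-d/5}\le1/4$.

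\paragraph{Comparison with the true process.} Fix the keys and a slow history $\x_1,\dots,\x_t$. Let $k=J(t+1)$, and let $\pi_t=\sum_{i>k}y_{t,i}$ be the true weight of the deleted groups. The deleted terms vanish near each of $\x_1,\dots,\x_t$. Hence the truncated weights equal $\y_t$ conditioned on $\{i\le k\}$, and the remaining groups have their true values and gradients at $\x_t$.

The two feedback laws are within $M\pi_t$ in total variation. Under (S), this is a union bound over the $M$ samples. Under (N), the two means differ by at most $2\sqrt{\ell\Delta}\,\pi_t$ in the rescaled instance. Two Gaussians with covariance $\sigma^2I/m$ are within $\sqrt m/(2\sigma)$ times the distance between their means, which gives the same bound.

It remains to bound $\pi_t$. For $t<t_0$, no key has been held, so $f_i(\x_s)\le f_0(\x_s)+2$ for all $i$ and all $s\le t$. Comparison with the copies of group $0$ gives
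\[
\pi_t\le Ke^{2\Lambda^\star}/n_0 .
\]
For $t\ge t_0$, Lemma~\ref{lem:scores} and comparison with group $k$ give
\[
\pi_t\le Ke^{-2\Lambda_t}\le Ke^{-\Lambda^\star}e^{-\beta'\sqrt{t-1}} .
\]
Since $\sum_{t\ge1}e^{-\beta'\sqrt{t-1}}\le1+2/\beta'^2$, these deterministic bounds on $M\pi_t$ sum to at most $1/8+1/8$.

Couple the two processes by using the same keys, the same randomness for the learner, and an optimal coupling of the feedback in each round. The probability that they separate while the history is still slow is at most $1/4$. Therefore the true history of length $T$ is slow with probability at least $1/2$, and Lemma~\ref{lem:last-key} finishes the proof.\qed

\section{Proof of Proposition~\ref{prop:discount}}
Choose weights with $W_t=(1-\gamma)^{-(t-1)}$. Then $\gamma_1=1$, and for $t\ge2$ we have $\gamma_t=\gamma$ and $w_t\le W_{t-1}$. Let
\[
F_{t,i}=\frac1{W_t}\sum_{s\le t}w_sf_i(\x_s),\qquad P_t=\max_{\y\in\YCal}\Big\{\sum_iy_iF_{t,i}+\mu\,\mathrm{Ent}(\y)\Big\},
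\]
where $\mathrm{Ent}(\y)=-\sum_iy_i\log y_i\in[0,\log n]$. The update~\eqref{eq:discount} gives $y_{t,i}\propto\exp(F_{t,i}/\mu)$, so $\y_t$ attains this maximum. Since $F_{t,i}=(1-\gamma_t)F_{t-1,i}+\gamma_tf_i(\x_t)$, it follows that
\[
P_t\le(1-\gamma_t)P_{t-1}+\gamma_t\big(f(\x_t,\y_t)+\mu\log n\big),
\]
where the first term is absent for $t=1$. Induction and the inequality $\max_iF_{t,i}\le P_t$ give $\rho_t\le\mu\log n$. Theorem~\ref{thm:reduction} with $c=1/2\ell$ and $t_0=1$ now yields
\[
\E\|\nabla\env(\x_{\rm out})\|^2\le\frac{112\ell(\Delta+\mu\log n)}{\gamma(T-1)}+112\ell\mu\log n+56\gamma G^2 .
\]
The last two terms sum to at most $0.56\epsilon^2$. This proves the upper bound.

The adversary is $w$-persistent, with $\lambda_{t,s}=w_s/(\mu W_t)$. Also $\log_2(W_T/w_1)\le2\gamma(T-1)$, because $\gamma\le1/2$. By Theorem~\ref{thm:gd}, no iterate up to round $T$ is $\epsilon$-stationary if $2\gamma(T-1)\le K-1$. This proves the lower bound.\qed

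\end{document}
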